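# Failure and repair of partially-factorized variational Bayes for probit regression with centred predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fasano, Durante and Zanella introduced a partially-factorized variational approximation for probit regression that, unlike mean-field, becomes exact as the number of predictors $p$ diverges. They advise applying it to standardized predictors with an intercept, a design that their theorem does not cover. We show that for this design the conclusion is reversed. For fixed priors and sample size $n$, the Kullback–Leibler divergence from the posterior grows as $\frac12(n-1)\log p$, exactly as under mean-field, and no nontrivial blocking of the latent variables keeps it bounded. This follows from a general formula for rank-deficient designs. When $n$ and $p/n$ both diverge, the approximate variance of the intercept exceeds its prior variance by a factor of order $\min(n,p/n)$. For nearly isotropic predictors, the approximate means of the slopes are accurate if and only if $p=o(n^2)$, and we find their exact shrinkage across this transition. Finally, we give a rank-one modification that leaves the model unchanged, admits inexpensive independent sampling and restores asymptotic exactness.

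*Some key words:* Centring; High-dimensional probit regression; Leverage; Phase transition; Truncated normal distribution; Variational Bayes.

## 1. Introduction

Variational methods for probit regression usually start from the Gaussian latent variables of Albert & Chib (1993). Fasano, Durante & Zanella (2022), henceforth FDZ, showed that making these variables independent of the coefficients is harmful when $p\to\infty$ with $n$ fixed. The divergence from the posterior stays away from zero, the posterior mean collapses, and predictive probabilities are biased. Their partially-factorized approximation imposes independence only among the latent variables, and provably removes all three defects. It has been extended to blocks of latent variables and to other response types (Fasano & Durante, 2022; Anceschi et al., 2023; Aliverti, 2025).

FDZ also advise always standardizing the predictors and adding an intercept, partly to weaken the dependence between units. Subtracting a sample mean, however, gives independent units the correlation $-1/(n-1)$, which their Assumption 3(a) excludes. This correlation is small, and centring is routine. Does the approximation remain exact under the preprocessing recommended for it? We have not found this question in the literature.

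Available results do not answer it. The general mean-field guarantees of Lacker et al. (2024) and Lee et al. (2025) are informative under weak interactions, whereas centring creates one very strong interaction. The closest precedent for the mechanism is Frouin et al. (2020), who observed that the null eigenvalue created by centring biases generalized cross-validation in ridge regression. For Gaussian targets, the mean-field error is a log-determinant (Margossian & Saul, 2023), and variances are overestimated in the most constrained direction (Odgers et al., 2026). Our target is truncated to an orthant, so the error depends on the responses and also affects the means. Ascolani & Zanella (2025) study a different effect of the intercept, on the mixing of Gibbs samplers.

In Section 2.2 we give finite-sample bounds for every centred design and determine the rate of divergence for fixed $n$. All three mean-field defects return. More generally, to leading order, partial factorization helps only through units whose leverage tends to one. In Section 2.3 we show that letting $n$ grow does not restore exactness, although the correlation induced by centring then vanishes, and we describe a transition at $p\asymp n^2$. Section 2.4 gives the remedy, and Section 3 explains why the simulations of FDZ did not reveal the problem. Proofs are in the Supplementary Material.

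## 2. Approximate Bayesian inference with centred predictors

### 2.1. Model formulation and variational approximations

Let $W$ be the $n\times p$ matrix of predictors, with rows $w_i^\top$, and let $\beta=(\beta_0,\beta_w)$. The model is
$$
y_i=1(z_i>0),\qquad (z_i\mid\beta)\sim N(\beta_0+w_i^\top\beta_w,1),\qquad \beta_0\sim N(0,\tau^2),\qquad \beta_w\sim N_p(0,\nu^2I),
$$
with the usual independence assumptions. FDZ take $\tau=\nu$. Put $s_i=2y_i-1$ and $\mathbb A=\{z:s_iz_i>0\text{ for all }i\}$. Then
$$
p(z\mid y)\propto\exp(-z^\top\Lambda z/2)\,1(z\in\mathbb A),\qquad \Lambda=(I+\tau^2\mathbf 1\mathbf 1^\top+\nu^2WW^\top)^{-1},
$$
and $p(\beta\mid z)$ is Gaussian with
$$
E(\beta_0\mid z)=\tau^2\mathbf 1^\top\Lambda z,\qquad E(\beta_w\mid z)=\nu^2W^\top\Lambda z. \tag{1}
$$

The mean-field solution minimizes the Kullback–Leibler divergence to $p(\beta,z\mid y)$ over densities $q(\beta)q(z)$. The partially-factorized solution minimizes it over densities $q(\beta\mid z)\prod_iq(z_i)$. By Theorem 2 of FDZ, the latter uses the exact $p(\beta\mid z)$, and its $i$th factor is a normal of variance $1/\Lambda_{ii}$ truncated to $s_iz_i>0$.

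We measure errors on the coefficients, writing
$$
\mathrm{KL}_{\rm pfm}=\mathrm{KL}\{q_{\rm pfm}(\beta)\,\|\,p(\beta\mid y)\},\qquad
\mathrm{err}_{\rm pfm}=\sup_{w\in\mathbb R^p}\big|E_{\rm pfm}\Phi(\beta_0+w^\top\beta_w)-E\{\Phi(\beta_0+w^\top\beta_w)\mid y\}\big|,
$$
and defining $\mathrm{KL}_{\rm mf}$ analogously.

Call the design *centred* if $W^\top\mathbf 1=0$. With $\kappa=1+n\tau^2$, the vector $\mathbf 1$ is then an eigenvector of $\Lambda$ with eigenvalue $1/\kappa$. Hence
$$
1/\Lambda_{ii}\le n\kappa\qquad(i=1,\dots,n). \tag{2}
$$
The variational factors therefore have bounded variance, while the prior variance of $z_i$ grows with $p$. This mismatch drives the results below.

### 2.2. Finite-sample bounds and rates for fixed sample size

Our first result places no restriction on the dependence among predictors. Let $\varpi=\min(\bar y,1-\bar y)$, where $\bar y$ is the mean response.

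**Theorem 1.** *Let the design be centred and $\varpi>0$. Let $\ell$ be the smallest eigenvalue of $WW^\top$ on $\mathbf 1^\perp$, and put $\alpha=\varpi(1+\nu^2\ell)/(n\kappa)$. Then:*

*(a) $\mathrm{KL}_{\rm mf}-\mathrm{KL}_{\rm pfm}\le\frac n2\{1+\log(n\kappa)\}$.*

*(b) $\operatorname{var}(\beta_0\mid y)\le\tau^2$, whereas*
$$
\frac{\operatorname{var}_{\rm pfm}(\beta_0)}{\tau^2}\ge\frac{n\tau^2}{\kappa}\cdot\frac{n\alpha}{12(2+\alpha)},\qquad
\mathrm{KL}_{\rm pfm}\ge\frac12\Big\{\frac{\operatorname{sd}_{\rm pfm}(\beta_0)}{\tau}-1\Big\}_+^2 .
$$

*(c) $\nu^{-2}\|E_{\rm pfm}(\beta_w)\|^2\le4n\{1+\log(1+\alpha)\}/\alpha$.*

By (a), the gain over mean-field is bounded independently of $p$. Suppose the priors are fixed, $\varpi$ is bounded below and $\ell\asymp p$, so that $\alpha\asymp p/n^2$. Part (b) then shows that the approximate variance of the intercept is at least of order $\min(n,p/n)$ times its *prior* variance. The exact posterior variance never exceeds the prior one.

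For fixed $n$, the rate of divergence can be found for any pattern of linear relations among the units. Given a partition $B_1,\dots,B_G$ of the units, let $\mathrm{KL}_{\rm block}$ be the error on $\beta$ of the optimal density $q(\beta\mid z)\prod_lq(z_{B_l})$. Singleton blocks give $\mathrm{KL}_{\rm pfm}$.

**Theorem 2.** *Fix $n$, $y$, the partition, and a subspace $L\subseteq\mathbb R^n$ with orthogonal projector $\Pi$. Consider any designs and priors such that*
$$
C^{-1}(I+k\Pi)\preceq\Lambda^{-1}\preceq C(I+k\Pi),
$$
*where $C$ is constant and $k\to\infty$. Let $M$ be the span of the cone $\{u\in L:s_iu_i\ge0\text{ for all }i\}$, and let $M_l$ consist of the vectors in $M$ that vanish outside $B_l$. Then*
$$
\mathrm{KL}_{\rm mf}=\tfrac12(\dim M)\log k+O(1),\qquad
\mathrm{KL}_{\rm block}=\tfrac12\Big(\dim M-\sum_{l=1}^G\dim M_l\Big)\log k+O(1).
$$

For singleton blocks, $\sum_l\dim M_l$ counts the units with limiting leverage $\Pi_{ii}=1$. In the setting of FDZ we have $L=\mathbb R^n$, so every unit counts and the coefficient is zero. After centring we have $L=\mathbf 1^\perp$, and no unit counts. Thus the loss of one dimension removes the benefit for all $n$ units. The theorem also applies to centring within batches, to duplicated rows, and to a fixed design with $\tau=\nu\to\infty$.

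To specialize it, put $P=I-\mathbf 1\mathbf 1^\top/n$, and let $\sigma_x^2=\operatorname{tr}(WW^\top)/\{(n-1)p\}$ be the average sample variance of the predictors. From now on,
$$
k=1+\nu^2p\sigma_x^2,\qquad \theta=k/\kappa-1,\qquad a=\theta/n,\qquad \varepsilon=\|(p\sigma_x^2)^{-1}WW^\top-P\|,
$$
where matrix norms are spectral norms.

**Assumption 1.** *The design is centred, $\tau>0$ is fixed, $\varpi$ is bounded away from zero, $\varepsilon\to0$ and $\theta\to\infty$.*

For fixed $\nu$ and $\sigma_x$, the last condition means $p/n\to\infty$, and then $a\sim\nu^2\sigma_x^2p/(\tau^2n^2)$. The responses may depend on $W$ in any way.

**Remark 1.** For fixed $n$, centring any design that satisfies Assumption 3 of FDZ gives $\varepsilon\to0$ in probability, by their Lemma S2. For general $n$, take independent, nonconstant columns with exchangeable entries, and standardize each to sample mean zero and sample standard deviation $\sigma_x$. Each column then has second moment matrix $\sigma_x^2P$ and squared norm $(n-1)\sigma_x^2$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
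$$
\operatorname{pr}(\varepsilon>x)\le2n\exp\{-px^2/(3n)\}\qquad(0<x\le1).
$$
For independent Gaussian entries the standardized columns are uniform on a sphere, and $\varepsilon=O_P\{(n/p)^{1/2}\}$ when $p\ge n$ (Vershynin, 2018, Theorem 4.6.1). Whenever Assumption 1 holds in probability, so do our conclusions.

**Corollary 1.** *Under Assumption 1, with $n$ and $y$ fixed:*

*(a) Both $\mathrm{KL}_{\rm mf}$ and $\mathrm{KL}_{\rm pfm}$ equal $\frac12(n-1)\log k+O(1)$, and $\mathrm{KL}_{\rm block}=\frac12(G-1)\log k+O(1)$.*

*(b) $\nu^{-1}\|E_{\rm pfm}(\beta_w)\|\to0$, whereas $\nu^{-1}\|E(\beta_w\mid y)\|$ has a positive limit.*

*(c) $\liminf\mathrm{err}_{\rm pfm}\ge1/2$.*

These are the three defects that Theorem 1 of FDZ establishes for mean-field. As there, part (c) concerns worst-case inputs.

### 2.3. Growing sample size

Let $\lambda=\phi/\Phi$. A $N(t,1)$ variable truncated to $(0,\infty)$ has mean $\psi(t)=t+\lambda(t)$ and variance $v(t)=1-\lambda(t)\psi(t)$. Define $c$ on $(0,\infty)$ by
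$$
c\{\psi(t)\}=-\log\Phi(t)-\lambda(t)^2/2 .
$$
Let $g_i=(y_i-\bar y)/\{\bar y(1-\bar y)\}^{1/2}$ be the standardized responses. Define
$$
\rho(a)=\arg\min_{x>0}\Big[\frac{x^2}2+\frac1n\sum_{i=1}^nc\{(1+a)^{1/2}x|g_i|\}\Big],\qquad
F(a)=\int_0^a\frac{1-\rho(b)^2}{2(1+b)}\,db. \tag{3}
$$
Both functions depend on the responses only through $\bar y$. By Lemma S5, $\rho$ decreases strictly from $\rho(0)<1$ to zero. Finally, let $d=\nu^2k^{-1/2}W^\top g$, a multiple of the difference between the two class means.

**Theorem 3.** *Under Assumption 1, with $n\to\infty$:*

*(a) $nF(a)\to\infty$ and*
$$
\{1-o(1)\}\,nF(a)\le\mathrm{KL}_{\rm pfm}\le\{1+o(1)\}\,nF(a)+O(n\varepsilon^2).
$$

*(b) In Euclidean norm,*
$$
E(\beta_w\mid y)=\rho(0)\,d+o(\|d\|),\qquad E_{\rm pfm}(\beta_w)=\rho(a)\,d+o(\|d\|).
$$

*(c) $\operatorname{var}_{\rm pfm}(\beta_0)=\tau^2\{1-\rho(a)^2+o(1)\}\,na/(1+a)$.*

*(d) $\liminf\mathrm{err}_{\rm pfm}\ge1/2$.*

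For fixed $\nu$ and $\sigma_x$ there are thus three regimes. If $n\ll p\ll n^2$, the slope means are accurate, but the intercept variance is inflated by a factor of order $p/n$. If $p\asymp n^2$, the slope means are multiplied by $\rho(a)/\rho(0)<1$ and the divergence is of order $n$. If $p\gg n^2$, the slope means collapse, the intercept variance is asymptotic to $n\tau^2$, and $\mathrm{KL}_{\rm pfm}\sim\frac n2\log(p/n^2)$. For standardized Gaussian predictors, the bounds in (a) agree whenever $p\gg n^{3/2}$.

### 2.4. A rank-one correction

Centring constrains the sum of the latent variables, and independent factors can respect this constraint only by becoming individually narrow. We therefore keep the constraint in the approximation and factorize the remaining interactions. For $\gamma\ge0$, write
$$
\Lambda=D+\gamma\mathbf 1\mathbf 1^\top-J,\qquad D=\operatorname{diag}(\Lambda_{ii}-\gamma),
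$$
and suppose that $D$ is positive definite.

> **Algorithm 1.** Set $\bar z^{(0)}=0$. For $t=1,2,\dots$:
>
> 1. Put $h=J\bar z^{(t-1)}$. For $b\in\mathbb R$, let $r_b$ be the product of the laws $N\{(h_i-b)/D_{ii},1/D_{ii}\}$ truncated to $s_iz_i>0$.
> 2. Solve the scalar equation $b=\gamma\mathbf 1^\top E_{r_b}(z)$, and set $\bar z^{(t)}=E_{r_b}(z)$.
>
> To sample at step $t$, draw $z$ from $r_b$ and accept it with probability $\exp[-\gamma\{\mathbf 1^\top(z-\bar z^{(t)})\}^2/2]$. After acceptance, draw $\beta$ from $p(\beta\mid z)$. Call the resulting law $q^{(t)}$.

The equation in step 2 has a unique root, because its right side is continuous and nonincreasing in $b$. When $\gamma=0$, the fixed point is the solution of FDZ. The use of a tilted proposal is in the spirit of Botev (2017).

**Theorem 4.** *Suppose $\eta=\|D^{-1/2}JD^{-1/2}\|<1$. For every $y$ and every $t\ge1$:*

*(a) $\mathrm{KL}\{q^{(t)}(\beta)\,\|\,p(\beta\mid y)\}\le n\eta^2/(1-\eta)^2$. Moreover, the covariance of $\beta$ under $q^{(t)}$ is at most $1+\eta$ times its prior covariance.*

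*(b) The update of $\bar z^{(t)}$ contracts by the factor $\eta$ in the norm $\|z\|_D=(z^\top Dz)^{1/2}$.*

*(c) The acceptance probability is at least $c_0(1+\gamma\operatorname{tr}D^{-1})^{-1/2}$, for a universal $c_0>0$.*

*In particular, take a centred design with $\theta\ge0$ and $\varepsilon\le1/8$, and choose $\gamma=a/k$. Then the divergence is at most $16n\varepsilon^2$, and each draw needs $O\{(1+\theta)^{1/2}\}$ proposals on average.*

One iteration therefore restores exactness for fixed $n$. For standardized Gaussian predictors it does so whenever $p\gg n^2$, the regime in which the original means collapse. By Lemma S1, the slope means have error $O(\nu n^{1/2}\varepsilon)$, so their relative error vanishes throughout Assumption 1.

For $p\ge n$, precomputation still costs $O(pn^2)$. Each iteration needs $O(n^2)$ operations and one scalar root. With fixed priors and $\sigma_x$, an accepted draw uses $O\{(np)^{1/2}\}$ univariate truncated normals on average, below the $O(np)$ cost of evaluating (1). Another remedy is to enlarge $\tau^2$ until $\theta=0$, when Theorem 4 covers the original method, but this changes the posterior.

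## 3. Numerical illustration

For balanced responses, (3) has the parametric solution
$$
a=t/\lambda(t),\qquad \rho(a)^2=\lambda(t)\psi(t),\qquad F(a)=\tfrac12\log(1+a)+\tfrac12t\lambda(t)-\log\{2\Phi(t)\}\qquad(t\ge0).
$$
The table evaluates the resulting limits in Theorem 3; it is not a simulation. Its second row converts $a$ into $p$ for $n=100$ under the defaults of FDZ, namely $\tau=\nu=5$ and $\sigma_x=1/2$.

| $a$ | 0.136 | 0.982 | 3.48 | 10.8 | 36.2 |
|---|---|---|---|---|---|
| Approximate $p$ for $n=100$ | 5,800 | 40,000 | 140,000 | 430,000 | 1,450,000 |
| Slope shrinkage $\rho(a)/\rho(0)$ | 0.98 | 0.90 | 0.76 | 0.60 | 0.42 |
| $\mathrm{KL}_{\rm pfm}/n$ | 0.024 | 0.145 | 0.373 | 0.714 | 1.19 |
| $\operatorname{var}_{\rm pfm}(\beta_0)/(n\tau^2)$ | 0.046 | 0.24 | 0.49 | 0.71 | 0.86 |

With $n=100$ and $p=40{,}000$, these limits give an intercept variance about 24 times the prior variance.

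Under the same defaults, $\theta>0$ exactly when $p>4n$. The simulations of FDZ use $p/n\le4$, so they stop where the effect begins. In their Alzheimer's application, as described, interactions are formed after standardization, so that design need not be centred.

## 4. Future research directions

Assumption 1 excludes bounded $p\nu^2\sigma_x^2$ and the proportional regime $p\asymp n$, although Theorem 1 applies to both. Sharp asymptotics for these cases remain to be found. Theorem 2 also shows that other preprocessing steps that lower the rank can cause the same failure. Retaining several linear constraints in Algorithm 1 is a natural response, and it would be useful to know how many can be handled before rejection sampling becomes too costly.

# Supplementary Material

## A. Variational objectives and auxiliary results

The first lemma collects the Brascamp–Lieb, transport and logarithmic Sobolev inequalities (Bobkov & Ledoux, 2000). Our use of the last to bound variational errors follows Lacker et al. (2024).

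**Lemma S1.** *Let $\pi$ be a density on an open convex set such that $\pi(u)\exp(u^\top Au/2)$ is log-concave, with $A\succ0$. Then $\operatorname{cov}_\pi\preceq A^{-1}$. For any density $q$ on that set with $\log(q/\pi)$ smooth,*
$$
\inf E\{(U-U')^\top A(U-U')\}\le2\mathrm{KL}(q\|\pi)\le E_q\{\nabla\log(q/\pi)^\top A^{-1}\nabla\log(q/\pi)\},
$$
*where the infimum is over couplings of $q$ and $\pi$.*

The left inequality controls differences of means and of standard deviations of linear functions.

**Lemma S2.** *Let $T$ be a centred real log-concave variable with standard deviation $\sigma$. Its density is at most $1/\sigma$, and $\operatorname{pr}(|T|\le x)\ge\min(1,x/\sigma)/64$.*

*Proof.* Take $\sigma=1$. The density is at most $1$ everywhere and at least $1/8$ at zero (Lovász & Vempala, 2007, Lemma 5.5). With Chebyshev's inequality this gives $\operatorname{pr}(1/8\le|T|\le2)\ge1/2$, so the density is at least $1/8$ at some point of that set. By log-concavity, it is at least $1/8$ between zero and that point. ∎

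We also use a scaling identity. If $q(u)\propto\exp(-u^\top Au/2+h^\top u)$ on $\mathbb A$, then
$$
E_q(u^\top Au-h^\top u)=n. \tag{4}
$$
Indeed, $x^n\int_{\mathbb A}\exp(-x^2u^\top Au/2+xh^\top u)\,du$ does not depend on $x>0$, and (4) follows by differentiating at $x=1$.

The function $\psi$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$, and $\psi'=v$ increases strictly from $0$ to $1$ (Sampford, 1953). Differentiation gives $c'\{\psi(t)\}=-\lambda(t)$. Thus $c$ is decreasing and convex, diverges at zero, and satisfies $|xc'(x)|\le1$. For $A\succ0$ and $m\in\mathbb A$, put
$$
Z(A)=(2\pi)^{-n/2}\int_{\mathbb A}e^{-u^\top Au/2}\,du,\qquad
\mathcal F_A(m)=\tfrac12m^\top Am+\sum_ic(s_iA_{ii}^{1/2}m_i).
$$
Write $\overline{\mathrm{KL}}$ for a divergence between joint laws of $(\beta,z)$.

**Lemma S3.** *We have $c\ge0$ and*
$$
\overline{\mathrm{KL}}_{\rm pfm}=\log Z(\Lambda)+\tfrac12\sum_i\log\Lambda_{ii}+\min\mathcal F_\Lambda, \tag{5}
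$$
$$
\overline{\mathrm{KL}}_{\rm mf}=\log Z(\Lambda)+\min_{m\in\mathbb A}\Big\{\tfrac12m^\top\Lambda m+\sum_ic(s_im_i)\Big\}. \tag{6}
$$
*The minimizer in (5) is $\bar z=E_{\rm pfm}(z)$. Defining $t_i$ by $\psi(t_i)=s_i\Lambda_{ii}^{1/2}\bar z_i$, we have*
$$
(\Lambda\bar z)_i=s_i\Lambda_{ii}^{1/2}\lambda(t_i),\qquad \operatorname{var}_{\rm pfm}(z_i)=\frac{v(t_i)}{\Lambda_{ii}},\qquad \bar z^\top\Lambda\bar z=\sum_i\{1-v(t_i)\}\le n. \tag{7}
$$

*Proof.* Let $q_t$ be $N(t,1)$ truncated to $(0,\infty)$, and let $x=\psi(t)$. The log-ratio of $q_t$ to $N(x,1)$ is affine on $(0,\infty)$ and equals $c(x)$ at $x$. Every density $q$ on $(0,\infty)$ with mean $x$ therefore satisfies
$$
\mathrm{KL}\{q\|N(x,1)\}=\mathrm{KL}(q\|q_t)+c(x).
$$
So $c(x)$ is the minimum of the left side, and is nonnegative. For a product density with mean $m$,
$$
\mathrm{KL}\{q(z)\|p(z\mid y)\}=\log Z(\Lambda)+\tfrac12m^\top\Lambda m+\sum_i\Big[\tfrac12\log\Lambda_{ii}+\mathrm{KL}\{q_i\|N(m_i,\Lambda_{ii}^{-1})\}\Big].
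$$
Minimizing gives (5), and stationarity gives (7).

The mean-field optimum also factorizes over the $z_i$. Optimizing $q(\beta)$ adds $\frac12\operatorname{tr}\{(I-\Lambda)\operatorname{cov}_q(z)\}$ to the last display. This replaces each $\Lambda_{ii}$ in the sum by $1$, and proves (6). ∎

**Lemma S4.** *For any design and partition,*
$$
0\le\overline{\mathrm{KL}}_{\rm block}-\mathrm{KL}_{\rm block}\le n\|\Lambda\|/2\le n/2,\qquad 0\le\overline{\mathrm{KL}}_{\rm mf}-\mathrm{KL}_{\rm mf}\le n/2 .
$$

*Proof.* Each difference equals $E_q\mathrm{KL}\{q(z\mid\beta)\|p(z\mid\beta,y)\}$, and Lemma S1 applies to $p(z\mid\beta,y)$ with $A=I$.

Let $D$ be the block-diagonal part of $\Lambda$. Optimality of each block gives $\nabla\log q(z)=-Dz-(\Lambda-D)E_qz$. Since $q(\beta\mid z)=p(\beta\mid z)$, the conditional log-ratio has gradient $(\Lambda-D)(z-E_qz)$. As $\operatorname{cov}_q(z)\preceq D^{-1}$, its expected squared norm is at most
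$$
\operatorname{tr}(D^{-1}\Lambda^2)-\operatorname{tr}\Lambda\le\|\Lambda\|\operatorname{tr}(D^{-1}\Lambda)=n\|\Lambda\|.
$$
For mean-field, the gradient is $(\mathbf 1,W)(E_q\beta-\beta)$, whose expected squared norm is $\operatorname{tr}(I-\Lambda)\le n$. ∎

## B. Proofs of Theorems and Corollary

### B.1. Proof of Theorem 1

(a) Since $\Lambda_{ii}\le1$ and $c$ decreases, the minimum in (6) is at most that in (5). By (2), the joint divergences therefore differ by at most $\frac n2\log(n\kappa)$. Apply Lemma S4.

(b) The likelihood is log-concave. Lemma S1, with $A$ the prior precision, gives the bound on the exact variance and the bound on $\mathrm{KL}_{\rm pfm}$.

For the approximate variance, let $\zeta=\Lambda\bar z$, which lies in $\mathbb A$ by (7). Its sums over the two classes have opposite signs, so Cauchy–Schwarz gives $(\mathbf 1^\top\zeta)^2\le n(1-\varpi)\|\zeta\|^2$. Hence
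$$
\varpi\|\zeta\|^2\le\|P\zeta\|^2\le\frac{\bar z^\top\Lambda\bar z}{1+\nu^2\ell}\le\frac n{1+\nu^2\ell}.
$$
Also $\Lambda_{ii}\le(n\kappa)^{-1}+(1+\nu^2\ell)^{-1}$. Together these give
$$
\frac1n\sum_i(\Lambda_{ii}+\zeta_i^2)\le\frac{1+2/\alpha}{n\kappa}.
$$
The density $q_t$ is bounded by $\max\{1,\lambda(t)\}$, and a density bounded by $B$ has variance at least $1/(12B^2)$. By (7), $\operatorname{var}_{\rm pfm}(z_i)\ge1/\{12(\Lambda_{ii}+\zeta_i^2)\}$. Jensen's inequality yields
$$
\sum_i\operatorname{var}_{\rm pfm}(z_i)\ge\frac{n^2\kappa\alpha}{12(2+\alpha)}.
$$
The claim now follows from the law of total variance, which by (1) reads
$$
\operatorname{var}_{\rm pfm}(\beta_0)=\frac{\tau^2}\kappa+\frac{\tau^4}{\kappa^2}\sum_i\operatorname{var}_{\rm pfm}(z_i). \tag{8}
$$

(c) By (1), $\nu^{-2}\|E_{\rm pfm}\beta_w\|^2\le\bar z^\top\Lambda\bar z\le2\mathcal F_\Lambda(m)$ for every $m\in\mathbb A$. Let $n_{(i)}$ be the size of the class of unit $i$, and for $\omega>0$ take
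$$
m_i=s_i\,\omega\,(n\kappa)^{1/2}\,n(1-\varpi)/n_{(i)}.
$$
Then $\mathbf 1^\top m=0$ and $\|m\|^2\le n^2\kappa\omega^2/\varpi$. By (2), $s_i\Lambda_{ii}^{1/2}m_i\ge\omega$. Thus $2\mathcal F_\Lambda(m)\le n\omega^2/\alpha+2nc(\omega)$.

Choose $\omega=\psi(t)$ with $t=\{2\log(1+\alpha)\}^{1/2}$. The bounds $\omega^2\le2t^2+2$ and $c(\omega)\le-\log\Phi(t)\le e^{-t^2/2}$ give the result. ∎

### B.2. Proof of Theorem 2

By Lemma S4 it suffices to treat the joint divergences. Let $H$ denote differential entropy, and put
$$
\mathcal E(A)=\sup_q\{H(q)-\tfrac12E_q(z^\top Az)\},
$$
where $q$ ranges over block-product densities on $\mathbb A$. Then $\overline{\mathrm{KL}}_{\rm block}=\log Z(\Lambda)-\mathcal E(\Lambda)+O(1)$. The minimum in (6) lies between $0$ and $n/2+nc(1)$, so $\overline{\mathrm{KL}}_{\rm mf}=\log Z(\Lambda)+O(1)$.

We first simplify $\Lambda$. Let $\mathcal C$ be the cone in the statement. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. For $z\in\mathbb A$ it gives
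$$
\operatorname{dist}(z,L)\le\operatorname{dist}(z,M)\le\operatorname{dist}(z,\mathcal C)\le C'\operatorname{dist}(z,L).
$$
Let $A_k=I-\Pi_M+k^{-1}I$, where $\Pi_M$ projects onto $M$. On $\mathbb A$, the quadratic forms of $\Lambda$ and $A_k$ are then within constant factors of each other. Both $\log Z$ and $\mathcal E$ are decreasing in the quadratic form on $\mathbb A$. Because $\mathbb A$ is a cone, both change by $-\frac n2\log x$ when the form is multiplied by $x$. We may therefore replace $\Lambda$ by $A_k$ at a cost of $O(1)$.

Let $D_k$ be the block-diagonal part of $A_k$. The kernel of the $l$th diagonal block of $I-\Pi_M$ is $M_l$. Hence
$$
\det A_k\asymp k^{-\dim M},\qquad\det D_k\asymp k^{-\sum_l\dim M_l}. \tag{9}
$$

Let $S$ be the union of the supports of the vectors in $\mathcal C$. Summing such vectors gives $u^*\in\mathcal C$ with $s_iu_i^*>0$ for all $i\in S$. We claim that the laws
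$$
N(0,A_k^{-1})\qquad\text{and}\qquad Q_k=N(k^{1/2}u^*,D_k^{-1})
$$
give $\mathbb A$ probability bounded away from zero. Under either law, the coordinates outside $S$ are independent centred normals, independent of $z_S$. Also, $k^{-1/2}z_S$ converges to a Gaussian whose support contains $u_S^*$. The portmanteau theorem for open sets proves the claim.

The first law gives $\log Z(A_k)=-\frac12\log\det A_k+O(1)$. For a block-product $q$, we have $E_q(z^\top A_kz)\ge\operatorname{tr}\{D_k\operatorname{cov}_q(z)\}$. The Gaussian maximum-entropy bound then gives $\mathcal E(A_k)\le-\frac12\log\det D_k+O(1)$.

For the reverse inequality, take the block-product law $q=Q_k(\cdot\mid\mathbb A)$. Its density is at most a constant times $(\det D_k)^{1/2}$, so $H(q)\ge-\frac12\log\det D_k-O(1)$. Moreover,
$$
E_q(z^\top A_kz)\le(n+\|u^*\|^2)/Q_k(\mathbb A)=O(1).
$$
Thus $\mathcal E(A_k)=-\frac12\log\det D_k+O(1)$, and (9) completes the proof. ∎

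### B.3. Proof of Corollary 1

The following preliminaries hold under Assumption 1, whether or not $n$ is fixed. Put $u=k^{-1/2}z$. Its posterior is $\pi(u)\propto\exp(-u^\top Au/2)$ on $\mathbb A$, where
$$
A=k\Lambda=I+a\mathbf 1\mathbf 1^\top+\Delta,\qquad\Delta\mathbf 1=0,\qquad\delta:=\|\Delta\|\le\varepsilon/(1-\varepsilon). \tag{10}
$$
Since $\mathbf 1^\top g=0$ and $\|g\|^2=n$, we have $\|d\|^2\sim\nu^2n$. By (1),
$$
E(\beta_w\mid z)=\nu^2k^{-1/2}W^\top(I+\Delta)u,\qquad\|\nu^2k^{-1}WW^\top-P\|\to0. \tag{11}
$$
Let $U=d^\top\beta_w/\|d\|^2$ and $\Gamma=\nu^2WW^\top\Lambda$, so that $\|\Gamma-P\|\to0$. Gaussian conditioning gives
$$
E(U\mid z)=\nu^2g^\top\Gamma u/\|d\|^2,\qquad\operatorname{var}(U\mid z)=\nu^4g^\top\Gamma g/(k\|d\|^4). \tag{12}
$$
Under both the exact and the approximate posterior, therefore,
$$
\operatorname{var}(U)\le\{1+o(1)\}\{\|\operatorname{cov}(u)\|+k^{-1}\}/n. \tag{13}
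$$
Finally, (4) gives $E\{(\mathbf 1^\top z)^2\mid y\}\le n^2\kappa$. Hence
$$
|E(\beta_0\mid y)|\le\tau n^{1/2},\qquad\operatorname{var}(\beta_0\mid y)\le\tau^2. \tag{14}
$$

Now fix $n$ and $y$.

(a) Apply Theorem 2 with $L=\mathbf 1^\perp$. Since $g\in L\cap\mathbb A$, we have $M=L$ and $\dim M_l=|B_l|-1$.

(b) The approximate mean vanishes by Theorem 1(c), because $\alpha\to\infty$. Next, $A^{-1}\to P$, and $N(0,P)$ gives positive mass to $\mathbb A$ and none to its boundary. So under $\pi$, the vector $u$ converges in law to a vector $u_\infty$ with values in $\mathbf 1^\perp\cap\mathbb A$. Its second moments are bounded by (4), so its mean converges too. By (11), $\nu^{-1}\|E(\beta_w\mid y)\|\to\|Eu_\infty\|>0$.

(c) By (12), under the exact posterior $U$ converges in law to $g^\top u_\infty/n$, which is almost surely positive. Under the approximation, $\|\operatorname{cov}(u)\|\le n\kappa/k\to0$, so (b) and (13) give $U\to0$ in mean square.

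Choose $h\to\infty$ so slowly that $hU\to0$ in mean square under the approximation. At the two inputs $w=\pm hd/\|d\|^2$, the approximate predictive probabilities differ by $o(1)$. The exact ones tend to $1$ and $0$, because $\beta_0$ is tight by (14). At least one error is therefore $1/2-o(1)$ or more. ∎

### B.4. Proof of Theorem 3

Let $f(a)$ be the minimum value in (3). The function $\rho$ is jointly continuous in $(a,\bar y)$. The estimates below are uniform for $\bar y$ in compact subsets of $(0,1)$.

**Lemma S5.** *The function $\rho$ decreases strictly from $\rho(0)<1$ to zero, and $F(a)=\frac12\log(1+a)+f(a)-f(0)$. Moreover, the gradient of*
$$
\mathcal G_a(m)=\tfrac12\|m\|^2+\sum_ic\{(1+a)^{1/2}s_im_i\}
$$
*at $m=\rho(a)g$ equals $b_a\mathbf 1$, where $|b_a|\le\varpi^{-1/2}$.*

*Proof.* Put $\omega=(1+a)^{1/2}\rho(a)$ and $\psi(t_i^\circ)=\omega|g_i|$. Stationarity in (3) reads
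$$
\omega/(1+a)=n^{-1}\textstyle\sum_i|g_i|\lambda(t_i^\circ).
$$
The right side is positive and decreasing in $\omega$, so $\omega$ increases strictly to infinity with $a$. Multiplying by $\omega$ gives $\rho(a)^2=1-n^{-1}\sum_iv(t_i^\circ)$, which proves the first assertion. Writing (3) in terms of $\omega$, the envelope theorem gives $f'(a)=-\rho(a)^2/\{2(1+a)\}$, which proves the second.

The gradient has entries $\rho(a)g_i-(1+a)^{1/2}s_i\lambda(t_i^\circ)$. It is constant within classes and, by stationarity, orthogonal to $g$. It is thus a multiple of $\mathbf 1$. An entry with $s_i=1$ bounds $b_a$ above by $g_i$, and an entry with $s_i=-1$ bounds it below by $g_i$. Finally, $|g_i|\le\varpi^{-1/2}$. ∎

**Lemma S6.** *Let $m=E_{\rm pfm}(u)$, and let $t_i$ be as in (7). Then*
$$
\min\mathcal F_A=nf(a)+o(n),\qquad\|m-\rho(a)g\|^2=o(n),\qquad n^{-1}\textstyle\sum_iv(t_i)=1-\rho(a)^2+o(1).
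$$

*Proof.* By rescaling Lemma S3, $m$ minimizes $\mathcal F_A$ and $\|m\|^2\le n/(1-\delta)$. By (10) and the bound $|xc'(x)|\le1$, every $m'\in\mathbb A$ with $\|m'\|^2\le2n$ satisfies
$$
\mathcal F_A(m')=\mathcal G_a(m')+\tfrac a2(\mathbf 1^\top m')^2+O(\delta n).
$$
Taking $m'=\rho(a)g$ gives $\mathcal F_A(m)\le nf(a)+O(\delta n)$.

Conversely, put $T=\mathbf 1^\top m$. Strong convexity of $\mathcal G_a$, Lemma S5 and the inequality $b_aT\ge-aT^2/4-b_a^2/a$ give
$$
\mathcal F_A(m)\ge nf(a)+\tfrac12\|m-\rho(a)g\|^2+\tfrac a4T^2-b_a^2/a-O(\delta n).
$$
Since $1/a=n/\theta=o(n)$, the first two claims follow, together with $aT^2=o(n)$. Thus $m^\top Am=n\rho(a)^2+o(n)$, and (7) gives the third. ∎

The next lemma is an equivalence-of-ensembles argument. Integrating out one coordinate makes it uniform in $a$.

**Lemma S7.** *We have $\log Z(A)=-nf(0)-\frac12\log(1+a)+o(n)$ and $\|E_\pi u-\rho(0)g\|^2=o(n)$.*

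*Proof.* Let $b=b_0$, and let $r=\prod_ir_i$ be the density proportional to $\exp(-\|u\|^2/2+b\mathbf 1^\top u)$ on $\mathbb A$. At $a=0$, the gradient formula in Lemma S5 reads $t_i^\circ=s_ib$. Thus $E_ru=\rho(0)g$. It follows that $\sum_it_i^\circ\psi(t_i^\circ)=0$, and so
$$
nf(0)=-\textstyle\sum_i\{b^2/2+\log\Phi(s_ib)\}.
$$

Put $A_0=I+a\mathbf 1\mathbf 1^\top$, $T=\mathbf 1^\top u$ and $\chi=\exp(-bT-aT^2/2)$. The truncated normal with precision $A_0$ is $\pi_0=r\chi/E_r\chi$, and $Z(A_0)=e^{-nf(0)}E_r\chi$.

Under $r$, the variable $T$ is centred and log-concave, with variance at most $n$. Restricting to $|T|\le a^{-1/2}$, and using Lemma S2 and $1/a=o(n)$, we obtain
$$
E_r\chi\ge\tfrac1{64}\exp(-|b|a^{-1/2}-\tfrac12)\min\{1,(an)^{-1/2}\}\ge e^{-o(n)}(1+a)^{-1/2}.
$$
The densities $r_j$ are uniformly bounded. So, for each $j$ and every value of $u_{-j}$,
$$
\int r_j\chi\,du_j\le Ce^{b^2/(2a)}\min(1,a^{-1/2})\le e^{o(n)}(1+a)^{-1/2}.
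$$
These two bounds give the claimed formula for $Z(A_0)$. They also show that the law of $u_{-j}$ under $\pi_0$ has density at most $e^{o(n)}$ relative to its law under $r$. By Lemma S1, the two means are within $o(n^{1/2})$ of each other. Taking $j=1$ and $j=2$ gives $\|E_{\pi_0}u-\rho(0)g\|^2=o(n)$.

It remains to pass from $A_0$ to $A$. Since $(1-\delta)A_0\preceq A\preceq(1+\delta)A_0$, scaling gives $\log Z(A)=\log Z(A_0)+O(\delta n)$. Lemma S1 and (4) give
$$
(1-\delta)^2\|E_\pi u-E_{\pi_0}u\|^2\le E_{\pi_0}\|\Delta u\|^2\le\delta^2n,
$$
which completes the proof. ∎

*Proof of Theorem 3.* (a) Eventually $\|\Lambda\|=1/\kappa$. By Lemma S4, the joint and marginal divergences then differ by at most $1/(2\tau^2)$. Put $v_0=1-\rho(0)^2$, which is bounded away from zero. Since
$$
nF(a)\ge\tfrac12nv_0\log(1+\theta/n)\to\infty,
$$
it suffices to treat the joint divergence. Passing to subsequences, we may assume that $a$ is bounded away from zero or that $a\to0$.

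In the first case, note that (5) is unchanged when $\Lambda$ is replaced by $A$. Lemmas S5–S7 give
$$
\overline{\mathrm{KL}}_{\rm pfm}=nF(a)-\tfrac12\log(1+a)+o(n)=\{1+o(1)\}\,nF(a).
$$

In the second case, $nF(a)\sim v_0\theta/2$. Let $V=n^{-1/2}\mathbf 1^\top u$. Lemmas S1 and S6 give $\operatorname{var}_\pi(V)\le1/(1+\theta)$ and $\operatorname{var}_{\rm pfm}(V)=v_0+o(1)$. Since $A\succeq(1+\theta)\mathbf 1\mathbf 1^\top/n$, the transport inequality yields
$$
2\overline{\mathrm{KL}}_{\rm pfm}\ge(1+\theta)\{\operatorname{sd}_{\rm pfm}(V)-\operatorname{sd}_\pi(V)\}^2=\{1+o(1)\}v_0\theta .
$$
For the upper bound, the log-ratio of the two densities of $u$ has gradient $(A-\operatorname{diag}A)(u-m)$. The logarithmic Sobolev inequality and independence give
$$
2\overline{\mathrm{KL}}_{\rm pfm}\le\sum_iv(t_i)\{A_{ii}(A^{-1})_{ii}-1\}.
$$
Here $A_{ii}=1+a+\Delta_{ii}$, and $(A^{-1})_{ii}\le\{(I+\Delta)^{-1}\}_{ii}=1-\Delta_{ii}+O(\delta^2)$. The sum is therefore at most $\{1+o(1)\}v_0\theta+O(n\delta^2)$.

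(b) Insert the means from Lemmas S6 and S7 into (11).

(c) By (7), (10) and Lemma S6, $\sum_i\operatorname{var}_{\rm pfm}(z_i)=kn\{1-\rho(a)^2+o(1)\}/(1+a)$. Substitute this into (8), using $n\tau^2/\kappa\to1$ and $k/\kappa\sim na$.

(d) Fix $R>0$ and set
$$
h_\pm=\frac{\pm R-E(\beta_0\mid y)}{E(U\mid y)},\qquad Y_\pm=\beta_0+h_\pm U+e,
$$
where $e$ is an independent standard normal. The predictive probability at $w=h_\pm d/\|d\|^2$ is $\operatorname{pr}(Y_\pm>0)$.

By (b), $E(U\mid y)=\rho(0)+o(1)$. So (14) gives $h_\pm^2\le Cn$ for large $n$, with $C$ independent of $R$. By Lemma S1, $\|\operatorname{cov}(u)\|\le1/(1-\delta)$ under both laws, and (13) then bounds $\operatorname{var}(h_\pm U)$. Under the exact posterior, $Y_\pm$ thus has mean $\pm R$ and variance at most a constant $C_1$ independent of $R$. By Chebyshev's inequality, the two exact predictive probabilities differ by at least $1-2C_1/R^2$.

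Under the approximation, $Y_-$ is log-concave, and its variance diverges by (c). By Lemma S2 its density tends uniformly to zero. The difference $Y_+-Y_-=2RU/E(U\mid y)$ is tight, so the two approximate predictive probabilities differ by $o(1)$. Hence $\liminf\mathrm{err}_{\rm pfm}\ge1/2-C_1/R^2$. Let $R\to\infty$. ∎

### B.5. Proof of Theorem 4

The equations in steps 1 and 2 say that $\bar z^{(t)}$ is the stationary point of
$$
m\mapsto\tfrac12\|m\|_D^2+\sum_ic(s_iD_{ii}^{1/2}m_i)+\tfrac\gamma2(\mathbf 1^\top m)^2-h^\top m. \tag{15}
$$
This function is $1$-strongly convex in $\|\cdot\|_D$. Changing $h$ to $h'$ therefore moves its minimizer by at most $\|D^{-1/2}(h-h')\|$. Since $h=J\bar z^{(t-1)}$, this proves (b).

By step 2, the terms involving $b$ cancel in the density of an accepted draw, leaving
$$
q^{(t)}(z)\propto\exp\{-\tfrac12\|z\|_D^2-\tfrac\gamma2(\mathbf 1^\top z)^2+h^\top z\}\,1(z\in\mathbb A).
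$$
Put $R^2=n/(1-\eta)$, and suppose that $\|\bar z^{(t-1)}\|_D\le R$, as holds for $t=1$. Take the inner product of the stationarity equation for (15) with $\bar z^{(t)}$. Since $|xc'(x)|\le1$, the number $x=\|\bar z^{(t)}\|_D$ satisfies $x^2\le n+\eta Rx$, so $x\le R$. By (4), the number $x=(E_{q^{(t)}}\|z\|_D^2)^{1/2}$ satisfies the same inequality. By induction, both are at most $R$ for every $t$.

Since $z$ and $\bar z^{(t-1)}$ lie in the same closed orthant, $E_{q^{(t)}}\|z-\bar z^{(t-1)}\|_D^2\le2R^2$. Now $\nabla\log\{q^{(t)}(z)/p(z\mid y)\}=-J(z-\bar z^{(t-1)})$ and $\Lambda\succeq(1-\eta)D$. Lemma S1 gives
$$
\mathrm{KL}\{q^{(t)}(z)\|p(z\mid y)\}\le\frac{\eta^2R^2}{1-\eta}=\frac{n\eta^2}{(1-\eta)^2}.
$$
Data processing transfers this bound to $\beta$. Lemma S1 also gives
$$
\operatorname{cov}_{q^{(t)}}(z)\preceq(D+\gamma\mathbf 1\mathbf 1^\top)^{-1}\preceq(1+\eta)\Lambda^{-1}.
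$$
As $\Lambda^{-1}$ is the prior covariance of $z$, the law of total covariance completes (a).

Under $r_b$, the variable $T=\mathbf 1^\top(z-\bar z^{(t)})$ is centred and log-concave, with variance at most $\operatorname{tr}D^{-1}$. The acceptance probability is at least $e^{-1/2}\operatorname{pr}(\gamma T^2\le1)$, so Lemma S2 gives (c).

Finally, for $\gamma=a/k$, equation (10) gives $kD=I+\operatorname{diag}\Delta$ and $kJ=\operatorname{diag}\Delta-\Delta$. Hence $\eta\le2\delta/(1-\delta)\le2\varepsilon/(1-2\varepsilon)$ and $\gamma\operatorname{tr}D^{-1}\le\theta/(1-\delta)$. When $\varepsilon\le1/8$ we have $\eta/(1-\eta)\le4\varepsilon$, and the last assertion follows. ∎
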